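# How Lazy Must Deployment Be? A Sharp Threshold for Avoiding Saddle Points in Nonconvex Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence results for nonconvex performative prediction certify a stationary performative stable (SPS) solution, which need not be even a local minimizer of the risk on the data it induces. We ask whether retraining avoids saddle points, as ordinary gradient descent does. Greedy deployment does not, and neither does lazy deployment with any fixed epoch length. Both can converge to a global *maximizer* of that risk at arbitrarily small Wasserstein sensitivity. We then characterize what random epoch lengths achieve. Each regular law of the epoch length has a critical curvature $\lambda_\star$, given by a logarithmic potential. For every $\lambda<\lambda_\star$, some saddle with curvature $-\lambda$ attracts the scheme. For $\lambda>\lambda_\star$, generic saddles are avoided almost surely, in every dimension and at every sensitivity. With step size $\gamma$, exponentially distributed epochs need mean length $2/(\gamma\lambda)$, up to two steps. Among all laws with at least one step per epoch, the least mean length is $2/\sqrt{\gamma\lambda}+o(1)$ as $\gamma\lambda\to0$, and an explicit arcsine law attains it.

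## 1 Introduction

A lender that publishes a new scoring rule changes the applications on which its next rule will be trained. Performative prediction [Perdomo et al., 2020] models this by letting the data distribution $\mathcal D(\theta')$ depend on the deployed model $\theta'\in\mathbb R^d$. While $\theta'$ is deployed, the learner trains on the decoupled risk

$$J(\theta;\theta')=\mathbb E_{Z\sim\mathcal D(\theta')}[\ell(\theta;Z)].\tag{1}$$

*Greedy* deployment publishes the model after every stochastic gradient step, and *lazy* deployment publishes it after every $K$ steps [Mendler-Dünner et al., 2020].

For nonconvex losses, Li and Wai [2024] introduced SPS solutions, defined by $\nabla J(\theta;\theta)=0$, and proved that both schemes find approximate ones. In ordinary optimization such a guarantee is backed by the fact that gradient methods almost surely avoid strict saddles. This suggests the following question.

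> *Does retraining avoid SPS solutions that are saddles of their own decoupled risk? If not, which deployment schedules do?*

The difficulty is that the population can act as a feedback controller. Training moves the model away from a saddle, but the next deployment shifts the data so that training pushes it back. We show that this feedback can defeat any fixed epoch length, and we determine how random the epoch length must be to overcome it.

| Epoch length | Mean | Critical value $\gamma\lambda_\star$ |
|---|---|---|
| Greedy | $1$ | $\infty$ |
| Fixed, bounded, or integer valued | any | $\infty$ |
| Exponential | $\bar K>2$ | between $2/\bar K$ and $2/(\bar K-2)$ |
| Arcsine (§4) | $\bar K\to\infty$ | $(4+o(1))/\bar K^2$, optimal for lengths $\ge1$ |

**Table 1.** Saddles with curvature in $(-\lambda_\star,0)$ can attract the scheme. Generic saddles with curvature below $-\lambda_\star$ cannot.

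**Related Works.** Xie et al. [2025] improved the rate and bias of Li and Wai [2024] by variance reduction. Anagnostides et al. [2026] studied the computational hardness of stability, and Farina and Perdomo [2026] obtained stable mixtures from no-regret algorithms. We know of no earlier saddle avoidance result for the greedy or lazy scheme. Miller et al. [2021] showed that a stable point can maximize the performative risk $J(\theta;\theta)$. That is a different failure, since their point still minimizes its decoupled risk.

Classical avoidance theorems [Pemantle, 1990; Lee et al., 2016] exclude equilibria that are linearly unstable for the mean dynamics. Here a saddle can be linearly stable, as also happens for non-Nash points of games [Daskalakis and Panageas, 2018; Mazumdar et al., 2020].

The closest technical work is that of Ranade and Sahai [2019]. For the scalar system $x_{t+1}=x_t-Y_tu_t$ with i.i.d. gains, they identify $\sup_c-\mathbb E\log|1-cY|$ as the best logarithmic contraction rate of any controller, and they note that an atom makes it infinite. Our criterion says that this *control capacity* vanishes. Randomly sampled feedback is studied by Kushner and Tobias [1969], Tanwani et al. [2018] and Huff et al. [2022], who give conditions for stability. We need the opposite, a sampling law under which feedback cannot stabilize. Our optimal schedule uses the equalization property of the arcsine law, which Altschuler and Parrilo [2024] combine with martingales to analyze random step sizes.

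**Our Contributions.**

- We give instances satisfying the assumptions of Li and Wai [2024] on which their two schemes, with their step sizes, return a near-maximizer of the decoupled risk (Theorem 1(a)).
- We define the critical curvature of a schedule and prove that it is the threshold between attraction and avoidance (Theorems 1(b) and 2). Avoidance holds for the nonlinear scheme in any dimension, with exact or stochastic gradients, and comes with a logarithmic escape time.
- We locate the threshold for exponential epochs (Corollary 1). We also determine the least mean epoch length that avoids a given curvature, including its constant (Theorem 3).

§2 sets up the problem, §3 proves the threshold, §4 optimizes the schedule, and §5 evaluates the bounds in an example. Longer proofs are in the appendices.

**Notations.** The gradient $\nabla J$ is taken in the first argument. Norms are Euclidean or operator norms. The history up to the deployment of $\theta_t$ is $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. Constants $C$ may change between lines and may depend on the instance, the step size and the schedule.

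## 2 Second-Order Condition for Performative Stability

Let $\theta^\star$ be an SPS solution, and set

$$H=\nabla^2J(\theta^\star;\theta^\star),\qquad B=\partial_{\theta'}\nabla J(\theta^\star;\theta')\big|_{\theta'=\theta^\star},\qquad M=H+B .$$

A performatively stable model minimizes $J(\cdot;\theta^\star)$, so it has $H\succeq0$.

**Definition 1.** For $\lambda>0$, an SPS solution is a *$\lambda$-saddle* if the least eigenvalue of $H$ is $-\lambda$. Local maxima are included.

The quality of $\theta^\star$ depends on $H$. The local behavior of greedy deployment depends instead on $M$, the Jacobian of $\theta\mapsto\nabla J(\theta;\theta)$. Lazy deployment involves both.

A *schedule* is the law of a random variable $\tau>0$ with finite mean. Draw i.i.d. copies $\tau_0,\tau_1,\dots$, independently of the sampling randomness. Epoch $t$ starts at $\theta_{t,0}=\theta_t$ and runs

$$\theta_{t,k+1}=\theta_{t,k}-\gamma\min\{1,\tau_t-k\}\,g_{t,k}\quad(0\le k<\lceil\tau_t\rceil),\qquad\theta_{t+1}=\theta_{t,\lceil\tau_t\rceil}.\tag{2}$$

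Here $g_{t,k}$ averages $\nabla\ell(\theta_{t,k};Z)$ over $b_t$ fresh samples from $\mathcal D(\theta_t)$. The batch sizes are deterministic and nondecreasing, and $b_t=\infty$ means exact gradients. We write $s_t=b_t^{-1/2}$ and $x_t=\theta_t-\theta^\star$.

Greedy deployment is $\tau\equiv1$ and lazy deployment is $\tau\equiv K$. A fractional length only shortens the last step of the epoch. The scheme uses no knowledge of $\mathcal D(\cdot)$.

## 3 Main Results

We use two assumptions on the problem. The first is also made by Li and Wai [2024] for lazy deployment. The second is local and puts no bound on the sensitivity.

**A1.** For every $z$, the map $\nabla\ell(\cdot;z)$ is $L$-Lipschitz and bounded in norm by $G$.

**A2.** The map $(\theta,\theta')\mapsto\nabla J(\theta;\theta')$ is $C^2$ near $(\theta^\star,\theta^\star)$.

The *linearized scheme* replaces $g_{t,k}$ by $H(\theta_{t,k}-\theta^\star)+Bx_t$. Define the amplification

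$$Y_\lambda(\tau)=\gamma\lambda\int_0^\tau(1+\gamma\lambda)^{\lfloor u\rfloor}\,du=(1+\gamma\lambda)^{\lfloor\tau\rfloor}\bigl(1+\gamma\lambda(\tau-\lfloor\tau\rfloor)\bigr)-1 .$$

It is an increasing homeomorphism of $[0,\infty)$, and concavity of the logarithm gives

$$\tau\log(1+\gamma\lambda)\le\log(1+Y_\lambda(\tau))\le\gamma\lambda\tau.\tag{3}$$

**Lemma 1.** *A linearized epoch of length $\tau$ maps $x$ to $A(\tau)x$, where*

$$A(\tau)=I-\gamma\int_0^\tau(I-\gamma H)^{\lfloor u\rfloor}\,du\;M .$$

*If $Hv=-\lambda v$, then*

$$\langle v,A(\tau)x\rangle=\langle v,x\rangle-Y_\lambda(\tau)\,\langle v,Mx\rangle/\lambda.\tag{4}$$

*Proof.* The first linearized gradient is $Mx$, and each full step multiplies it by $I-\gamma H$. Summing the steps gives $A(\tau)$. Symmetry of $H$ gives (4). ∎

In (4), the population controls only $\langle v,Mx\rangle$, which is fixed before $\tau$ is drawn. The schedule controls only $Y_\lambda(\tau)$. This separation holds even when $H$ and $B$ do not commute.

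### 3.1 Conditions on the Deployment Schedule

**Definition 2.** Let $U_\lambda(c)=\mathbb E\log|1-cY_\lambda(\tau)|\in[-\infty,\infty)$. The *critical curvature* of the schedule is

$$\lambda_\star=\inf\{\lambda>0:\ U_\lambda(c)\ge0\text{ for all }c>0\},\qquad\inf\emptyset=\infty .$$

The next lemma shows that the tail exponent $1/2$ is the dividing line.

**Lemma 2.** *(a) If $\tau$ has an atom, or if $\mathbb E\,Y_\lambda(\tau)^\alpha<\infty$ for some $\alpha\in(1/2,1)$, then $U_\lambda(c)<0$ for some $c>0$.*

*(b) If $y\mapsto\sqrt y\,\mathbb P(Y_\lambda(\tau)>y)$ is nondecreasing, then $U_\lambda(c)\ge0$ for all $c>0$.*

The sign condition in Definition 2 is also monotone in $\lambda$, and it becomes strict above the threshold.

**Lemma 3.** *If $\lambda>\lambda_\star$, then $U_\lambda(c)>0$ for every real $c\ne0$.*

The proofs are in §A and §B. By (4) and Lemma 3, $\log|\langle v,x_t\rangle|$ is a submartingale for the linearized scheme whenever $\lambda>\lambda_\star$ and $\langle v,x_0\rangle\neq0$. So no matrix $B$ can give that scheme a negative top Lyapunov exponent.

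### 3.2 Convergence to Saddle Points

Given $\lambda,c,\epsilon>0$, define a one-dimensional instance $\mathcal I(\lambda,c,\epsilon)$. Put $\omega=\lambda(1+c)/\epsilon$, choose $0<z_0\le\lambda/\omega^2$, and let

$$\ell(\theta;z)=\lambda\cos\theta+z\sin(\omega\theta),\qquad z\in\{-z_0,z_0\}.$$

Take a smooth function $m$ supported in $[-1,1]$, with $|m|\le z_0$, $|m'|\le\epsilon$, and $m(\theta)=\epsilon\theta$ near $0$. Let $\mathcal D(\theta)$ be the law on $\{\pm z_0\}$ with mean $m(\theta)$.

The loss is bounded and 1-Lipschitz in $z$. It satisfies A1 with $L=\lambda+z_0\omega^2\le2\lambda$, and A2 holds. Moreover,

$$W_1(\mathcal D(\theta),\mathcal D(\theta'))=|m(\theta)-m(\theta')|\le\epsilon|\theta-\theta'| .$$

Thus assumptions A1–A3, W1 and W2 of Li and Wai [2024] hold.

We have $J(\cdot;0)=J(\cdot;\pi)=\lambda\cos(\cdot)$. So $\pi$ is performatively stable, while $0$ is an SPS solution that globally maximizes its decoupled risk. At $0$,

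$$H=-\lambda,\qquad M=c\lambda,\qquad A(\tau)=1-cY_\lambda(\tau).\tag{5}$$

Note that $B=\lambda(1+c)$ for every $\epsilon$. A Lipschitz bound on the loss in $z$ does not control the response of its gradient.

> **Theorem 1.** *Fix $\lambda,\epsilon>0$.*
>
> *(a) On $\mathcal I(\lambda,1,\epsilon)$, run (2) with $\tau\equiv K$, $b_t\equiv1$ and $\gamma=1/(K\sqrt T)$. Let $\mathsf T$ be independent and uniform on $\{0,\dots,T-1\}$. There is $r>0$ such that for all $|\theta_0|<r$ and $\delta>0$,*
> $$\liminf_{T\to\infty}\ \inf_{K\ge1}\ \mathbb P(|\theta_{\mathsf T}|\le\delta)\ge1-(\theta_0/r)^4 .$$
>
> *(b) Fix $\gamma$ and a schedule with a finite exponential moment. If $\lambda<\lambda_\star$, there are $c,q,C>0$ such that on $\mathcal I(\lambda,c,\epsilon)$,*
> $$\mathbb P(\theta_t\to0)\ge1-C\Bigl(|\theta_0|^q+\sum_{t\ge0}s_t^q\Bigr).$$

The proof is in §D. Part (a) uses the step sizes and output rule of Li and Wai [2024, Corollary 1 and Theorem 2]. In part (b), the sum vanishes for exact gradients, and it is small for large batches growing at a high enough polynomial rate.

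### 3.3 Avoidance of Saddle Points

For the converse we need a regular schedule and a generic saddle.

**A3.** There are $a,\beta,C>0$ such that $\mathbb Ee^{a\tau}<\infty$ and $\mathbb P(\tau\in I)\le C|I|^\beta$ for all intervals $I$. The support of $\tau$ meets $(0,1]$.

**A4.** The matrix $M$ is invertible. For some unit $v$ with $Hv=-\lambda v$, the vectors $v,M^\top v,\dots,(M^\top)^{d-1}v$ span $\mathbb R^d$.

The spanning condition is Kalman's observability condition. For fixed $H$, A4 holds for all $B$ outside the zero set of a nonzero polynomial. When $d=1$ it says only that $M\neq0$.

> **Theorem 2.** *Let $\theta^\star$ be a $\lambda$-saddle with $\lambda>\lambda_\star$. Assume A1–A4 and $\gamma L<1$.*
>
> *(a) There are $r,C_0>0$, independent of the batch sizes, with the following property. Whenever $C_0s_t<\|x_t\|<r$, with conditional probability at least $1/2$ a model at distance at least $r$ from $\theta^\star$ is deployed within $C_0\bigl(1+\log(r/\|x_t\|)\bigr)$ epochs.*
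>
> *(b) We have $\mathbb P(\theta_t\to\theta^\star)=0$ in each of two cases:*
>
> - *Gradients are exact and $\theta_0\ne\theta^\star$.*
> - *The $b_t$ are finite and tend to infinity at any rate, and for some unit vector $e$ the variance of $\langle e,\nabla\ell(\theta;Z)\rangle$ under $Z\sim\mathcal D(\theta')$ is bounded away from zero for $(\theta,\theta')$ near $(\theta^\star,\theta^\star)$.*

The proof is in §E. Saddles satisfying A2 and A4 are isolated SPS solutions, so there are countably many, and all those covered by (b) are avoided simultaneously.

The instances of Theorem 1(b) satisfy A4, and taking $z_0$ small gives $\gamma L<1$ whenever $\gamma\lambda<1$. Hence $\lambda_\star$ is the threshold over the whole range of curvatures that Theorem 2 allows.

**Corollary 1.** *If $\tau$ is bounded or has an atom, then $\lambda_\star=\infty$. If $\tau$ is exponential with mean $\bar K>2$, then A3 holds and*

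$$\frac2{\bar K}\le\gamma\lambda_\star\le\frac2{\bar K-2}.$$

*Proof.* The first claim is Lemma 2(a). A3 is immediate for the exponential law. If $\gamma\lambda<2/\bar K$, choose $\alpha\in(1/2,1)$ with $\alpha\gamma\lambda<1/\bar K$. Then $\mathbb E\,Y_\lambda^\alpha<\infty$ by (3), and Lemma 2(a) applies. If $\gamma\lambda\ge2/(\bar K-2)$, then $Y_\lambda'/Y_\lambda\ge\gamma\lambda/(1+\gamma\lambda)\ge2/\bar K$ almost everywhere. So $\sqrt{Y_\lambda(u)}\,e^{-u/\bar K}$ is nondecreasing, and Lemma 2(b) applies. ∎

**Remark 1.** These schedules preserve good solutions. Suppose that $H\succeq\mu I$ and $\|B\|<\mu$, the local form of the contraction condition of Perdomo et al. [2020]. A linearized step of size $0<\gamma'\le1/L$ sends a displacement $u$ to one of norm at most $(1-\gamma'\mu)\|u\|+\gamma'\|B\|\|x\|$. Induction gives $\|A(\tau)\|<1$ for all $\tau>0$. By Lemma 5 below, $\theta^\star$ remains locally attracting under every schedule with an exponential moment.

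**Remark 2.** Theorem 2 needs no random initialization. For this, some condition like A4 is necessary: if $B=0$ and $H$ has a positive eigenvalue, gradient descent can start on a stable manifold. Invertibility also has a role. For $\ell(\theta;z)=\lambda\cos(\theta-z)$ and $\mathcal D(\theta)=\delta_\theta$, every point is a $\lambda$-saddle with $M=0$, and the scheme never moves.

## 4 Extension: The Least Lazy Schedule

Exponential epochs spend about $2/(\gamma\lambda)$ steps per deployment. This scale is natural, since gradient descent needs about $1/(\gamma\lambda)$ steps to amplify a displacement from the saddle by a constant factor. However, only a small fraction of the epochs need to be that long.

We now minimize $\mathbb E\tau$ over all schedules. We require $\tau\ge1$, so that the mean cannot be lowered by inserting nearly empty epochs. The *arcsine schedule for $\lambda$* draws $\psi$ uniformly from $(0,\pi)$ and sets

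$$\tau=Y_\lambda^{-1}\!\left(\frac{\gamma\lambda}{\cos^2(\psi/2)}\right).\tag{6}$$

> **Theorem 3.** *Fix $\gamma,\lambda>0$. Every schedule with $\tau\ge1$ and $\lambda_\star\le\lambda$ satisfies*
> $$\mathbb E\tau\ge\frac{2\operatorname{arsinh}\sqrt{\gamma\lambda}}{\gamma\lambda}.$$
> *The schedule (6) satisfies A3, has $\tau\ge1$ and $\lambda_\star\le\lambda$, and obeys*
> $$\mathbb E\tau\le\frac{2\operatorname{arsinh}\sqrt{\gamma\lambda}}{\log(1+\gamma\lambda)}.$$
> *Both bounds equal $2/\sqrt{\gamma\lambda}+O(\sqrt{\gamma\lambda})$ as $\gamma\lambda\to0$.*

The proof is in §F. The schedule depends only on $\gamma\lambda$, and by Theorem 2 it avoids all generic saddles with curvature below $-\lambda$. For $\gamma$ of order $1/L$, it lowers the training cost per deployment from order $L/\lambda$ to order $\sqrt{L/\lambda}$.

## 5 Numerical Illustration

The following values come from the formulas above, not from simulation. Take $\gamma\lambda=10^{-4}$ and ask for $\lambda_\star\le\lambda$.

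- No fixed $K$ suffices. By (5), every $c\in(0,2/Y_\lambda(K))$ gives a trap, although this interval shrinks as $K$ grows.
- For exponential epochs, a mean below $20{,}000$ fails and a mean of $20{,}002$ suffices.
- The optimal mean lies between $199.99$ and $200.01$, as does the mean of (6).

More than half of the epochs of (6) take at most two steps, because $Y_\lambda(2)>2\gamma\lambda$. This schedule is therefore nearly greedy in a typical epoch, with occasional long gaps between deployments.

## 6 Conclusions

Saddle avoidance under performativity depends on the law of the epoch length. No fixed length guarantees it, a logarithmic potential determines which regular laws do, and the least mean length follows a square-root law.

The results are local and do not assert that the iterates converge. They concern i.i.d. schedules and guarantees that hold however fast the noise vanishes; slowly vanishing noise may allow less lazy schedules. The case $\lambda=\lambda_\star$ remains open, as does avoidance from a random start when A4 fails.

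## A Proof of Lemma 2

Write $Y=Y_\lambda(\tau)$.

**(a)** If $\tau$ has an atom at $u$, then $U_\lambda(1/Y_\lambda(u))=-\infty$. For the moment condition we use the classical, absolutely convergent integral

$$\int_0^\infty\log|1-w|\,w^{-1-\alpha}\,dw=\frac\pi\alpha\cot(\pi\alpha),\qquad0<\alpha<1 .$$

For $\alpha\in(1/2,1)$ with $\mathbb EY^\alpha<\infty$, Fubini's theorem gives

$$\int_0^\infty U_\lambda(c)\,c^{-1-\alpha}\,dc=\frac\pi\alpha\cot(\pi\alpha)\,\mathbb EY^\alpha<0 .$$

So $U_\lambda$ is negative somewhere.

**(b)** Let $S(y)=\mathbb P(Y>y)$. The hypothesis excludes jumps of $S$. With $y=1/c$, the layer-cake formula gives

$$U_\lambda(c)=\int_1^\infty S(y(1+w))\frac{dw}w-\int_0^1\bigl[S(y(1-w))-S(y(1+w))\bigr]\frac{dw}w .$$

By hypothesis, $S(y(1+w))\ge S(y)(1+w)^{-1/2}$ and $S(y(1-w))\le S(y)(1-w)^{-1/2}$. Therefore

$$U_\lambda(c)\ge S(y)\ \mathrm{p.v.}\!\int_0^\infty\frac{z^{-1/2}}{z-1}\,dz=0 .$$

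The principal value vanishes because the substitution $z\mapsto1/z$ changes its sign. ∎

## B Proof of Lemma 3

The claim is clear for $c<0$. For $c>0$, write $c=1/Y_\lambda(u)$. Choose $\lambda_0<\lambda$ such that $U_{\lambda_0}\ge0$ on $(0,\infty)$.

The ratio $Y_\lambda'/Y_{\lambda_0}'$ is a step function that increases strictly at each positive integer. The ratio $Y_\lambda/Y_{\lambda_0}$ is its running weighted average. It is therefore nondecreasing, and strictly increasing on $[1,\infty)$. Considering $\tau>u$ and $\tau<u$ separately, we obtain

$$\left|1-\frac{Y_\lambda(\tau)}{Y_\lambda(u)}\right|\ge\left|1-\frac{Y_{\lambda_0}(\tau)}{Y_{\lambda_0}(u)}\right|,$$

with strict inequality when $\tau>\max\{u,1\}$. This event has positive probability, since Lemma 2(a) forces $\tau$ to be unbounded. The logarithm of the right side is integrable with nonnegative mean. Hence $U_\lambda(c)>0$. ∎

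## C Linearization and Local Attraction

In this section we assume A1, A2 and a finite exponential moment of $\tau$.

**Lemma 4.** *For each $N\ge1$ there are $q_0\in(0,1]$ and $C$ such that $R=x_{t+N}-A(\tau_{t+N-1})\cdots A(\tau_t)x_t$ satisfies*

$$\mathbb E_t\|R\|^q\le C(\|x_t\|^2+s_t)^q\qquad\text{for all }t\text{ and }0<q\le q_0 .$$

*Proof.* For $w=(u,x)\in\mathbb R^{2d}$ we have

$$\|\nabla J(\theta^\star+u;\theta^\star+x)-Hu-Bx\|\le C\min\{\|w\|,\|w\|^2\}.$$

This holds near $0$ by A2, and elsewhere because $\|\nabla J\|\le G$.

Condition on $\mathcal F_t$ and on the $N$ epoch lengths, and let $n\le N+\sum_{i<N}\tau_{t+i}$ be the total number of steps. Let $w_j$ consist of the current iterate and the deployed model after $j$ steps, both centered at $\theta^\star$. Then

$$w_{j+1}=\Lambda_jw_j+\rho_j,\qquad\|\Lambda_j\|\le C,\qquad\|\rho_j\|\le C\bigl(\min\{\|w_j\|,\|w_j\|^2\}+\|\xi_j\|\bigr).$$

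Here $\Lambda_j$ is the corresponding step of the linearized scheme, and the minibatch error $\xi_j$ has second moment at most $G^2s_t^2$. Minkowski's inequality and induction give

$$(\mathbb E\|w_j\|^2)^{1/2}\le e^{C(j+1)}(\|x_t\|+s_t).\tag{7}$$

Since $s_t\le1$, it follows that

$$\mathbb E\|R\|\le\sum_{j<n}e^{C(n-j)}\,\mathbb E\|\rho_j\|\le e^{C'n}(\|x_t\|^2+s_t).$$

Apply Jensen's inequality and average over the epoch lengths. For small $q_0$ we have $\mathbb Ee^{C'q_0n}<\infty$. ∎

**Lemma 5.** *If $\mathbb E\log\|A(\tau)\|<0$, there are $q,C>0$ such that*

$$\mathbb P(\theta_t\to\theta^\star)\ge1-C\Bigl(\|x_0\|^q+\sum_ts_t^q\Bigr).$$

*Proof.* As $q\downarrow0$, $(\|A(\tau)\|^q-1)/q$ decreases to $\log\|A(\tau)\|$. It is integrable for small $q$, since $\|A(\tau)\|\le e^{C(1+\tau)}$. So $\mathbb E\|A(\tau)\|^q<1$ for some $q\le q_0$. By Lemma 4 with $N=1$ and subadditivity of $z\mapsto z^q$, there are $r>0$ and $\varrho<1$ such that

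$$\mathbb E_t\|x_{t+1}\|^q\le\varrho\|x_t\|^q+Cs_t^q\qquad\text{when }\|x_t\|<r .$$

Let $\zeta=\inf\{t:\|x_t\|\ge r\}$. Summing up to $T\wedge\zeta$ gives

$$\mathbb E\|x_{T\wedge\zeta}\|^q+(1-\varrho)\sum_{t<T}\mathbb E[\|x_t\|^q;\,t<\zeta]\le\|x_0\|^q+C\sum_ts_t^q .$$

We may assume the right side is finite. Then $\mathbb P(\zeta<\infty)$ is at most $r^{-q}$ times the right side, and $\sum_t\|x_t\|^q<\infty$ almost surely on $\{\zeta=\infty\}$. ∎

## D Proof of Theorem 1

**(a)** Put $h=T^{-1/2}$ and $F(\theta)=\nabla J(\theta;\theta)$. Since $F(0)=0$ and $F'(0)=\lambda$, there is $r>0$ with $\theta F(\theta)\ge\lambda\theta^2/2$ on $[-r,r]$.

All iterates of epoch $t$ lie within $Gh$ of $\theta_t$. Hence $\Delta=\theta_{t+1}-\theta_t$ satisfies $|\Delta|\le Gh$ and $|\mathbb E_t\Delta+hF(\theta_t)|\le LGh^2$. For $|\theta_t|<r$, expanding the fourth power and using Young's inequality gives

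$$\mathbb E_t\theta_{t+1}^4\le(1-2\lambda h)\theta_t^4+C(h^2\theta_t^2+h^3)\le(1-\lambda h)\theta_t^4+C'h^3,$$

with constants independent of $K$ and $T$. Let $\zeta=\inf\{t:|\theta_t|\ge r\}$. Since $Th^2=1$,

$$\mathbb E\,\theta_{T\wedge\zeta}^4+\lambda h\sum_{t<T}\mathbb E[\theta_t^4;\,t<\zeta]\le\theta_0^4+C'h .$$

Thus $\mathbb P(\zeta\le T)\le(\theta_0^4+C'h)/r^4$ and $\mathbb E[\theta_{\mathsf T}^4;\,\mathsf T<\zeta]=O(h)$. Markov's inequality gives the claim.

**(b)** Since $\lambda<\lambda_\star$, some $c>0$ has $U_\lambda(c)<0$. By (5), $\mathbb E\log|A(\tau)|=U_\lambda(c)$ on $\mathcal I(\lambda,c,\epsilon)$. Apply Lemma 5. ∎

## E Proof of Theorem 2

We first show that the linearized scheme expands *every* vector on average. Obtaining such uniformity from an irreducibility condition is familiar from random matrix products [Furstenberg and Kifer, 1983]. Here it follows directly from (4). Let $\Pi_n=A(\tau_{n-1})\cdots A(\tau_0)$.

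**Lemma 6.** *Under the assumptions of Theorem 2, there are $N$, $q_1>0$ and $C$ such that every unit vector $x$ satisfies*

$$\mathbb E\log\|\Pi_Nx\|\ge2,\qquad\mathbb E\bigl[\|\Pi_Nx\|^{q_1}+\|\Pi_Nx\|^{-q_1}\bigr]\le C .$$

*Proof.* Write $X_n=\Pi_nx$ and $Y=Y_\lambda(\tau)$.

*Step 1: moments.* By Lemma 1, the curve $\tau\mapsto A(\tau)x$ is affine on $[k,k+1]$, with speed at least $\gamma(1-\gamma L)^k/\|M^{-1}\|$. So A3 gives

$$\mathbb P\bigl(\|A(\tau)x\|\le\eta,\ k\le\tau\le k+1\bigr)\le C\min\{\eta^\beta(1-\gamma L)^{-\beta k},\,e^{-ak}\}.$$

Bound the minimum by a weighted geometric mean, with a small weight on the first entry, and sum over $k$. This yields $\mathbb P(\|A(\tau)x\|\le\eta)\le C\eta^{\beta'}$ for some $\beta'>0$, uniformly in $x$.

Also $\|A(\tau)\|\le e^{C(1+\tau)}$. Hence the moment bound holds for one epoch with some $q_1>0$, and by independence for any fixed number of epochs. In particular, $X_n\ne0$ almost surely, and $\mathbb E\bigl|\log\|A(\tau)x\|\bigr|\le C_1$ uniformly in $x$.

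*Step 2: a uniform gain.* Since $Y_\lambda'\ge\gamma\lambda$, A3 gives $\mathbb P(Y\in I)\le C|I|^\beta$. By uniform integrability, $w\mapsto\mathbb E\log|w-Y|$ is finite and continuous on $\mathbb R$. So

$$U_\lambda(c)=\log|c|+\mathbb E\log|c^{-1}-Y|$$

is continuous for $c\neq0$ and tends to infinity with $|c|$. Lemma 3 now gives

$$\inf_{|c|\ge c_0}U_\lambda(c)>0\qquad\text{for every }c_0>0.\tag{8}$$

Take $\tau^\circ\in(0,1]$ in the support of $\tau$, and let $A_\circ=A(\tau^\circ)=I-\gamma\tau^\circ M$. The powers $A_\circ^k$ with $k<d$ have the same linear span as the powers $M^k$ with $k<d$. Apply A4 to $x$ and to $Mx\ne0$. It shows that both

$$\max_{k<d}|\langle v,A_\circ^kx\rangle|\qquad\text{and}\qquad\max_{k<d}|\langle v,MA_\circ^kx\rangle|$$

are positive on the unit sphere, and hence bounded away from zero there.

Consider the event that $\tau_0,\dots,\tau_{d-1}$ all lie in a small fixed neighborhood of $\tau^\circ$. It has some probability $p>0$. By continuity of $A(\cdot)$, there is $\delta\in(0,1)$ such that on this event, for every unit $x$,

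$$|\langle v,X_k\rangle|\ge\delta\|X_k\|\quad\text{and}\quad|\langle v,MX_{k'}\rangle|\ge\delta\|X_{k'}\|\qquad\text{for some }k,k'<d.\tag{9}$$

Suppose that $\langle v,x\rangle\ne0$, and let $S_n=\log|\langle v,X_n\rangle|$. By (4),

$$\mathbb E[S_{n+1}\mid X_0,\dots,X_n]=S_n+U_\lambda(c_n),\qquad c_n=\frac{\langle v,MX_n\rangle}{\lambda\langle v,X_n\rangle}.$$

We have $U_\lambda\ge0$, and $S_n^+$ is integrable. By induction, $S_n$ is an integrable submartingale. On the event above, (9) gives $|c_{k'}|\ge\delta/\lambda$. So (8) yields $\mathbb ES_d\ge S_0+\kappa$, with $\kappa>0$ independent of $x$. By homogeneity and the Markov property,

$$\mathbb ES_n\ge S_0+\kappa\lfloor n/d\rfloor.\tag{10}$$

*Step 3: arbitrary directions.* For any unit $x$, let $\nu$ be the first $n$ with $|\langle v,X_n\rangle|\ge\delta\|X_n\|$. By (9), $\mathbb P(\nu\ge jd)\le(1-p)^j$, so $\mathbb E\nu\le d/p$. Step 1 gives $\mathbb E\log\|X_{\nu\wedge N}\|\ge-C_1d/p$.

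On $\{\nu\le N\}$, apply (10) from time $\nu$. On $\{\nu>N\}$, we have $X_N=X_{\nu\wedge N}$. Together these give

$$\begin{aligned}\mathbb E\log\|X_N\|&\ge\mathbb E\log\|X_{\nu\wedge N}\|+\log\delta+\kappa\,\mathbb E\Bigl[\frac{N-\nu}d-1\Bigr]\\&\ge-\frac{C_1d}p+\log\delta+\kappa\Bigl(\frac Nd-\frac1p-1\Bigr).\end{aligned}$$

This is at least $2$ for large $N$. ∎

**Proof of (a).** Fix $N$ from Lemma 6. For unit $x$, the variable $W=\log(\|\Pi_Nx\|/2)$ has mean at least $1$ and a uniformly bounded exponential moment of $|W|$. So $\mathbb Ee^{-qW}\le1-q+Cq^2$ for small $q$. Fix $q\le\min\{q_0,q_1\}/2$ and $\varrho<1$ such that

$$\mathbb E(\|\Pi_Nx\|/2)^{-q}\le\varrho\qquad\text{for all unit }x.\tag{11}$$

Condition on $\mathcal F_t$ and put $y_n=x_{t+nN}$. Let $\Pi^{(n)}$ be the product of the $N$ matrices in block $n$. Call this block *bad* if

$$\|y_{n+1}-\Pi^{(n)}y_n\|>\tfrac12\|\Pi^{(n)}y_n\| .$$

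For $y_n\ne0$, Markov's inequality, Cauchy–Schwarz, and Lemmas 4 and 6 give

$$\mathbb P(\text{block }n\text{ is bad}\mid\mathcal F_{t+nN})\le C\,\frac{(\|y_n\|^2+s_t)^q}{\|y_n\|^q}\le C\bigl(\|y_n\|^q+s_t^q\|y_n\|^{-q}\bigr).\tag{12}$$

Let $0<\|y_0\|<r$, with $r$ to be chosen. The constants below do not depend on $r$. Let $\zeta$ be the first $n$ such that $\|y_n\|\ge r$ or block $n-1$ is bad. A block that is not bad has $\|y_{n+1}\|\ge\|\Pi^{(n)}y_n\|/2$. So (11) gives

$$\mathbb E[\|y_n\|^{-q};\,n<\zeta]\le\varrho^n\|y_0\|^{-q},\qquad\mathbb P(\zeta>n)\le\varrho^n(r/\|y_0\|)^q.\tag{13}$$

In particular, $\mathbb E\zeta\le C(1+\log(r/\|y_0\|))$.

Apply this last bound from the first visit, before $\zeta$, to the shell $\{re^{-j-1}\le\|y\|<re^{-j}\}$. The expected number of visits to that shell before $\zeta$ is then at most $C(j+2)$. Hence

$$\sum_n\mathbb E[\|y_n\|^q;\,n<\zeta]\le C\sum_{j\ge0}(j+2)\,r^qe^{-jq}\le Cr^q .$$

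Summing (12) over $n<\zeta$ and using (13), we obtain

$$\mathbb P(\text{some block }n<\zeta\text{ is bad})\le C\bigl(r^q+(s_t/\|y_0\|)^q\bigr).$$

Choose $r$ small and $C_0$ large so that this is at most $1/4$ whenever $\|y_0\|>C_0s_t$. By (13), after enlarging $C_0$, the probability that $N\zeta>C_0(1+\log(r/\|y_0\|))$ is also at most $1/4$. Outside these two events, $\|y_\zeta\|\ge r$ within the stated number of epochs. ∎

**Proof of (b).** We finish with a zero–one argument, as in Pemantle [1990]. Let $E_m=\{\|x_t\|<r\text{ for all }t\ge m\}$. By Lévy's theorem, $\mathbb P(E_m\mid\mathcal F_t)\to1$ almost surely on $E_m$. By (a), this conditional probability is at most $1/2$ whenever $t\ge m$ and $C_0s_t<\|x_t\|<r$. So, almost surely on $\{\theta_t\to\theta^\star\}$,

$$\|x_t\|\le C_0s_t\quad\text{for all large }t.\tag{14}$$

It remains to show that (14) has probability zero.

*Exact gradients.* Here (14) means that $\theta_t=\theta^\star$ eventually. Suppose $\theta_t\ne\theta^\star$. The map $\Gamma(u)=u-\gamma\nabla J(u;\theta_t)$ is injective because $\gamma L<1$. With $u_k=\Gamma^k(\theta_t)$ and $\tau_t\in(k,k+1]$, we have

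$$\theta_{t+1}=u_k-\gamma(\tau_t-k)\nabla J(u_k;\theta_t).$$

If this gradient is nonzero, at most one value of $\tau_t$ in the interval gives $\theta^\star$. If it is zero, then $u_k$ is a fixed point of $\Gamma$, and injectivity forces $u_k=\theta_t\ne\theta^\star$. Since $\tau_t$ has no atoms, $\theta_{t+1}\ne\theta^\star$ almost surely. Induction from $\theta_0\neq\theta^\star$ excludes (14).

*Stochastic gradients.* Let $\sigma^2>0$ be the lower bound on the variance. Fix an integer $k\ge0$ and $\eta>0$ with $\mathbb P(k+\eta\le\tau\le k+1)>0$. Condition on $\mathcal F_t$ with $\|x_t\|\le C_0s_t$, and on $\tau_t$ in this interval. By (7), for all large $t$ the pair $(\theta_{t,k},\theta_t)$ lies with probability at least $1/2$ in the neighborhood where the variance bound holds.

Given also such a $\theta_{t,k}$, the variable $\langle e,x_{t+1}\rangle$ is a constant plus $\gamma'\ge\eta\gamma$ times an average of $b_t$ i.i.d. centered variables. These are bounded by $2G$ and have variance at least $\sigma^2$. By the Berry–Esseen theorem, the random term exceeds $C_0s_t$ in either prescribed direction with probability at least

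$$\Phi\bigl(-C_0/(\eta\gamma\sigma)\bigr)-O(s_t),$$

where $\Phi$ is the standard normal distribution function. Choose the direction to agree with the sign of the constant.

Since $s_{t+1}\le s_t$, there is therefore $p_1>0$ such that, for all large $t$,

$$\mathbb P(\|x_{t+1}\|>C_0s_{t+1}\mid\mathcal F_t)\ge p_1\quad\text{on }\{\|x_t\|\le C_0s_t\}.$$

So (14) has probability zero. ∎

## F Proof of Theorem 3

Put $y=\gamma\lambda=Y_\lambda(1)$. We show that an average of $U_\lambda$ over the responses $c$ measures the cost of the schedule.

*An identity.* For $w\in[0,1)$, let $P_w$ be the probability measure on $(0,\pi)$ with density

$$\frac1\pi\,\frac{1-w^2}{1+2w\cos\varphi+w^2}.$$

Its cosine moments are $\int\cos(n\varphi)\,dP_w=(-w)^n$. For each $\psi\in[0,\pi]$, the classical expansion

$$\log(2|\cos\varphi-\cos\psi|)=-2\sum_{n\ge1}\frac{\cos(n\varphi)\cos(n\psi)}n$$

converges in $L^2(d\varphi)$. Integrating term by term gives

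$$\int\log(2|\cos\varphi-\cos\psi|)\,dP_w(\varphi)=\log(1+2w\cos\psi+w^2).\tag{15}$$

Choose $w=\exp(-2\operatorname{arsinh}\sqrt y)$, so that $(1-w)^2=4wy$. Set $c(\varphi)=(1+\cos\varphi)/(2y)$. Any number $Y\ge y$ can be written as $Y=2y/(1+\cos\psi)$, and then

$$|1-c(\varphi)Y|=\frac Y{4y}\cdot2|\cos\varphi-\cos\psi|,\qquad1+2w\cos\psi+w^2=4wy\Bigl(1+\frac1Y\Bigr).$$

By (15), $\int\log|1-c(\varphi)Y|\,dP_w=\log(1+Y)+\log w$.

Now take $Y=Y_\lambda(\tau)$ for a schedule with $\tau\ge1$. The integrand is bounded above by the integrable variable $\log(1+Y/y)$, so we may exchange the integrals:

$$\int U_\lambda(c(\varphi))\,dP_w(\varphi)=\mathbb E\log(1+Y_\lambda(\tau))-2\operatorname{arsinh}\sqrt y.\tag{16}$$

*Lower bound.* If $\lambda>\lambda_\star$, the left side of (16) is nonnegative by Lemma 3. Then (3) gives $y\,\mathbb E\tau\ge2\operatorname{arsinh}\sqrt y$. The case $\lambda=\lambda_\star$ follows by taking a limit from above.

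*Upper bound.* Under (6), $Y_\lambda(\tau)=2y/(1+\cos\psi)$ with $\psi$ uniform. Hence

$$U_\lambda(c)=f(2cy-1)-f(-1),\qquad f(z):=\mathbb E\log|\cos\psi-z| .$$

By (15) with $w=0$, we have $f=-\log2$ on $[-1,1]$. Also $f$ is increasing on $[1,\infty)$. So $U_\lambda(c)\ge0$ for all $c>0$, which gives $\lambda_\star\le\lambda$.

Moreover, $U_\lambda(c)=0$ for $0<c\le1/y$, so the left side of (16) vanishes. Then (3) gives $\log(1+y)\,\mathbb E\tau\le2\operatorname{arsinh}\sqrt y$.

*Regularity.* The support of (6) is $[1,\infty)$. The bound $\mathbb P(Y_\lambda(\tau)>z)\le\sqrt{y/z}$, together with (3), gives a finite exponential moment. The variable $y/Y_\lambda(\tau)=\cos^2(\psi/2)$ has the arcsine law, which assigns mass at most $C|I|^{1/2}$ to any interval $I$. The map $u\mapsto y/Y_\lambda(u)$ is $(1+y)$-Lipschitz on $[1,\infty)$, because $Y_\lambda'\le y(1+Y_\lambda)$ and $Y_\lambda\ge y$ there. So A3 holds with $\beta=1/2$.

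Taylor expansion of the two bounds at $y=0$ gives the last claim. ∎
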